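\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\bullet$\par\medskip}
\newcounter{st}[section]
\renewcommand{\thest}{\thesection.\arabic{st}}
\newenvironment{stmt}[1]{\par\medskip\refstepcounter{st}\noindent{\bf \thest\ \ #1.}\quad}{\par\medskip}

\title{\Large\bf Multivariate Dead Band Adjustment\\ with Noisy and Costly Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate version of the three-cost adjustment problem of Box and Kramer (1992) is studied, with both sampling and adjustment allowed to depend on the data. The disturbance is a Wiener process in $\mathbb R^d$, the off-target cost is quadratic, and each adjustment costs $C$. Measurements have normal errors. Samples are instantaneous and divisible, and their cost is proportional to their size. All covariance and cost matrices are positive definite. Let $L_S$ be the optimal loss when adjustments are free, and $L_A$ the optimal loss when the process is observed perfectly at no cost. Sampling at a constant rate with the best dead band gives the loss $L_S+L_A$. We show that, up to constants depending on the matrices, the optimal loss exceeds $L_S$ by only $L_A(L_A/L_S)^{1/3}$ when $L_A\le L_S$, and exceeds $L_A$ by only $L_S(L_S/L_A)^{1/2}$ when $L_S\le L_A$. No sampling plan fixed in advance attains the second rate. For $d\ge2$ and $C\to0$ we find the exact constant. The Box--Jenkins term of order $C^{1/2}$ is replaced by $\gamma C^{2/3}$, which is attained to first order by periodic batch sampling without any dead band. For two responses we also find the next term, a relative saving of $5/(3\log(1/C))$ that does not depend on the matrices.
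\end{abstract}

\section{Introduction.}

Box and Jenkins (1963) showed that a drifting process with a fixed adjustment cost should be left alone until its forecast leaves a dead band. Box and Kramer (1992) added the cost of measuring. Their scheme takes single readings at equal intervals, smooths them exponentially, and applies a dead band to the result; see also Srivastava and Wu (1991) and Box and Luce\~no (1997). Multivariate dead band schemes with a given stream of measurements were developed by Runger et al.\ (2010) and Govind et al.\ (2018). Del Castillo and G\"ob (2019), whose paper is our starting point, gave an analytical treatment of two responses with an IMA(1,1) disturbance.

An IMA(1,1) series arises when a random walk is measured with error at equal intervals. The manner of measuring is itself a decision, however. It is therefore natural to ask how small the sum of the three costs can be when nothing is prescribed about either sampling or adjustment, and whether a dead band is then still needed.

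The closest earlier results leave out one of the ingredients. Without a fixed adjustment cost, measurements in a linear-quadratic problem can be planned in advance (Meier et al., 1967). With continuous observation at no cost, the optimal dead area is an explicit ellipsoid (Henningsson, 2012; see Atkinson and Wilmott, 1995, for the analogous result in finance). Thelander Andr\'en et al.\ (2017) apply this solution to the output of a Kalman filter whose measurements are free and of fixed quality. Anderson and Friedman (1978) and Alvarez et al.\ (2011) choose the times of costly inspections, but an inspection reveals the state exactly. Dalang and Shiryaev (2015) treat noisy and costly observation in a change detection problem. We know of no earlier determination of the optimal loss when measurement error, sampling cost and adjustment cost are all present.

The present paper determines, up to constant factors, how far this loss lies above the larger of the two losses obtained by making either adjustment or measurement free. The result covers every dimension and all values of the two costs. When adjustment is the smaller cost and there are at least two responses, we also obtain the exact asymptotic constant. The mechanism is that the estimate of the disturbance moves only while samples are being taken. If the readings are collected in batches, each followed by an adjustment, the estimated deviation is zero whenever the process is running. The uncertainty then oscillates around its best level, and this costs only a second order amount. Periodic behavior thus appears although there is no fixed charge for taking a sample, which is its cause in models such as that of Reis (2006).

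The main work is to bound what any other policy can save. An operator may go on sampling in the hope that the estimate returns to the current setting, so that no adjustment is needed. We show that this saves a fixed fraction of the excess loss for one response and a logarithmically small fraction for two. For three or more responses the saving is of smaller order still.

Sections 2--4 describe the model, and Section 5 states the results. Sections 6--8 treat small adjustment costs and Section 9 small sampling costs. Section 10 contains an example and lists what remains open. Two auxiliary propositions are proved in the appendices.

\section{The Process Model.}

The disturbance $Z_t$, $t\ge0$, is a Wiener process in $\mathbb R^d$ with covariance matrix $\Sigma$ per time unit, and $Z_0\sim N(0,p_0\Sigma)$ for some $p_0>0$. None of our bounds depends on $p_0$. A {\em sample of size} $n$ taken at time $t$ returns $Z_t$ plus an independent $N(0,R/n)$ error. The matrices $\Sigma$ and $R$ are known and positive definite.

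Sampling takes no time, and $n$ may be any positive real number. This is the usual diffusion idealization of sequential sampling. It describes processes in which a single reading is quick and carries little information.

After a linear change of coordinates we may, and do, assume
\[
\Sigma=I,\qquad R=\operatorname{diag}(r_1,\dots,r_d).
\]

\section{The Control Model.}

The control vector $U_t$ is piecewise constant, and the deviation from target is $X_t=Z_t-U_t$. As in Del Castillo and G\"ob (2019), one adjustment may change all components, and a nonsingular gain matrix is absorbed into $U_t$.

A {\em policy} is a sequence of actions of three kinds: wait for a stated time, take a sample of a stated size, or adjust $U$ to a stated value. Each action may depend on the earlier sample results and on independent randomization. Several actions may occur at the same time, but almost surely only finitely many occur in any bounded time interval. A policy {\em follows a timetable} if its sampling times and sizes are nonrandom. Its adjustments may still depend on the data.

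Given the data, $X_t$ is normal with a mean $x$, called the {\em estimate}, and a covariance matrix $P=\operatorname{diag}(p_1,\dots,p_d)$. The actions have the following effects.
\begin{itemize}
\item While waiting, $x$ is constant and every $p_i$ grows at rate one.
\item A sample of size $n$ increases $1/p_i$ by $n/r_i$. It adds to $x$ a centered normal vector whose covariance matrix is the decrease in $P$.
\item An adjustment moves $x$ to any chosen point and leaves $P$ unchanged. To {\em reset} means to move $x$ to $0$.
\end{itemize}

\section{The Loss Function.}

Being off target costs $Q(X_t)=X_t'AX_t$ per time unit, where $A$ is positive definite with diagonal entries $a_1,\dots,a_d$. An adjustment costs $C>0$, and a sample of size $n$ costs $\kappa n$, where $\kappa>0$. Let $N(T)$ be the number of adjustments and $n(T)$ the total sample size up to time $T$. The expected cost up to time $T$ is
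\begin{equation}\label{cost}
\mathcal C(T)=\E\left[\int_0^T\Big(Q(x)+\sum_i a_ip_i\Big)dt+\kappa n(T)+CN(T)\right].
\end{equation}
The {\em loss} of a policy is $\limsup_{T\to\infty}\mathcal C(T)/T$, and $L^*$ is the infimum of the loss over all policies.

Two simpler problems serve as benchmarks. Suppose first that adjustments are free. Sampling at a constant rate $\nu$, the limit of small equal samples at short equal intervals, gives the stationary variances $\sqrt{r_i/\nu}$. The best rate, its variances and its loss are
\begin{equation}\label{LS}
\nu=\Big(\frac1{2\kappa}\sum_i a_i\sqrt{r_i}\Big)^{2/3},\qquad
\bar p_i=\sqrt{r_i/\nu},\qquad
L_S=3\kappa\nu=\frac32\sum_i a_i\bar p_i .
\end{equation}
From now on $\nu$ has this value. Formula (\ref{ident}) below shows that no policy has a loss less than $L_S$.

Suppose instead that $Z$ is observed perfectly at no cost. There is a unique positive definite matrix $M$ with
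\begin{equation}\label{ric}
4M^2+2mM=A,\qquad m=\tr M .
\end{equation}
Write $q(x)=x'Mx$. It is optimal to reset when $q(X_t)$ reaches $\sqrt C$, and the loss is
\begin{equation}\label{LA}
L_A=2m\sqrt C .
\end{equation}
See Henningsson (2012), and Theorems 3 and 4 of Thelander Andr\'en et al.\ (2017).

Under sampling at any constant rate, the stationary estimate moves between adjustments as a standard Wiener process. The two problems then separate. The best scheme of this classical form therefore has the loss $L_S+L_A$.

\section{The Optimum Loss.}

\begin{stmt}{Theorem}\label{order}
Let $d\ge1$. There are constants $0<b\le B<\infty$, depending only on $\Sigma$, $R$ and $A$, such that the following holds for all $C,\kappa>0$.
\begin{description}
\item[(a)] If $L_A\le L_S$, then
\[
b\,L_A\Big(\frac{L_A}{L_S}\Big)^{1/3}\;\le\;L^*-L_S\;\le\;B\,L_A\Big(\frac{L_A}{L_S}\Big)^{1/3}.
\]
\item[(b)] If $L_S\le L_A$, then
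\[
b\,L_S\Big(\frac{L_S}{L_A}\Big)^{1/2}\;\le\;L^*-L_A\;\le\;B\,L_S\Big(\frac{L_S}{L_A}\Big)^{1/2}.
\]
\item[(c)] If $L_S\le L_A$, then every policy that follows a timetable has a loss of at least $L_A+bL_S$.
\end{description}
\end{stmt}

Thus, when one benchmark loss is much smaller than the other, almost all of the smaller one can be avoided. Case (a) can be made precise. Put
\begin{equation}\label{k}
k_i=\frac{3a_i}{\bar p_i},\qquad k=\sum_i k_i,\qquad \gamma=\Big(\frac{9k}{32}\Big)^{1/3}.
\end{equation}
The {\em batch policy} with period $h$ takes a sample of size $\nu h$, resets, waits for the time $h$, and repeats.

\begin{stmt}{Theorem}\label{sharp}
For all $d$, $C$ and $\kappa$, the batch policy with period $(12C/k)^{1/3}$ has a loss of at most $L_S+\gamma C^{2/3}$. As $C\to0$ with $\kappa$, $\Sigma$, $R$ and $A$ fixed, we have:
\begin{description}
\item[(a)] For $d\ge3$,
\[
L^*=L_S+\gamma C^{2/3}\left(1-\frac{o(1)}{\log(1/C)}\right).
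\]
\item[(b)] For $d=2$,
\[
L^*=L_S+\gamma C^{2/3}\left(1-\frac{5/3+o(1)}{\log(1/C)}\right).
\]
\item[(c)] For $d=1$,
\[
0<\liminf\frac{L^*-L_S}{\gamma C^{2/3}}\le\limsup\frac{L^*-L_S}{\gamma C^{2/3}}<1 .
\]
\end{description}
\end{stmt}

In the proofs, $c$ and $K$ are positive constants that may change from line to line. They may depend on the quantities held fixed. They do not depend on the policy, on $T$, or on the cost parameter that tends to zero.

\section{The Standardized Loss Function.}

We measure the amount of sampling by the clock $\theta=n/\nu$. A sample of size $n$ at time $t$ is equivalent to observing a Wiener process with drift $Z_t$ and covariance $R$ over an interval of length $n$. The posterior distribution can therefore be interpolated within each sample. Apart from adjustments, it obeys
\begin{equation}\label{dyn}
dp_i=dt-(p_i/\bar p_i)^2\,d\theta,\qquad dx_i=(p_i/\bar p_i)\,dW_i(\theta),
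\end{equation}
where the innovation $W$ is a standard Wiener process on the $\theta$ clock. Only one of the clocks $t$ and $\theta$ runs at a time.

Let $y_i=p_i-\bar p_i$, and define
\[
\Gamma(p)=\frac12\sum_i a_i\Big(p_i-\frac32\bar p_i\Big)^2,\qquad
\Psi(p)=\sum_i\frac{k_i}2\,y_i^2\Big(1+\frac{2y_i}{3\bar p_i}\Big).
\]
Since $y_i>-\bar p_i$, we have $\Psi\ge\sum_i k_iy_i^2/6$.

\begin{stmt}{Proposition}
For every policy,
\begin{equation}\label{ident}
\mathcal C(T)=L_ST+\E\left[\int_0^TQ(x)\,dt+\int_0^{\theta(T)}\Psi\,d\theta+CN(T)+\Gamma(p(T))\right]-\Gamma(p(0)).
\end{equation}
\end{stmt}

\noindent{\em Proof.} It suffices to check that
\[
\Big(\sum_i a_ip_i-L_S\Big)dt+\kappa\nu\,d\theta=\Psi\,d\theta+d\Gamma .
\]
The coefficients of $dt$ agree by (\ref{LS}) and (\ref{dyn}). Those of $d\theta$ agree because $\kappa\nu=\sum_i a_i\bar p_i/2$ and
\[
\frac{\bar p}2+\Big(p-\frac32\bar p\Big)\frac{p^2}{\bar p^2}=\frac{(p-\bar p)^2(2p+\bar p)}{2\bar p^2}.
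\]
\done

\noindent{\em Proof of the first assertion of Theorem \ref{sharp}.} Under the batch policy, the variance just before a sample follows the map $p\mapsto h+(1/p+h/\bar p_i^2)^{-1}$. This is a contraction on $[h,\infty)$, and its fixed point solves $p(p-h)=\bar p_i^2$. In the limit, $p_i$ sweeps an interval of length $h$ with midpoint $(\bar p_i^2+h^2/4)^{1/2}$. The loss is therefore
\begin{equation}\label{batch}
\sum_i a_i\sqrt{\bar p_i^2+h^2/4}+\kappa\nu+\frac Ch\;\le\;L_S+\frac{kh^2}{24}+\frac Ch .
\end{equation}
For $h^3=12C/k$ the right-hand side equals $L_S+\gamma C^{2/3}$.\done

The following notation is used in Sections 7 and 8, where $\kappa$ is fixed and $C\to0$. For a number $\chi\in[1,2]$, to be chosen, put
\[
\ell=\tfrac13\log(1/C),\qquad h=\Big(\frac{12C}{k\chi}\Big)^{1/3},\qquad D=\frac{kh^3}{12}.
\]
Then $C=\chi D$ and $\log(1/h)=\ell+O(1)$. We compare $L^*-L_S$ with
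\begin{equation}\label{lambda}
\lambda=\frac{3D}{2h}=\gamma C^{2/3}\chi^{-2/3}.
\end{equation}
In particular,
\begin{equation}\label{beta}
\chi=1+\frac\beta\ell\quad\text{gives}\quad
\lambda=\gamma C^{2/3}\Big(1-\frac{2\beta+o(1)}{\log(1/C)}\Big).
\end{equation}
The standardized clock, estimate and excess variance are
\[
s=\frac\theta h,\qquad w=\frac x{\sqrt h},\qquad z=\frac1{kh}\sum_i k_iy_i .
\]
We write $\widetilde W(s)=W(hs)/\sqrt h$, which is again a standard Wiener process. Finally let
\begin{equation}\label{F}
f(z)=6\min(z^2,1)-\frac32,\qquad F(\zeta,s)=\int_0^sf(\zeta-u)\,du,\qquad G(s)=3s^2-2s^3 .
\end{equation}
The function $f$ is bounded and has Lipschitz constant 12. For $0\le s\le3/2$ we have $F(1/2,s)=-G(s)$. The constant in Theorem \ref{sharp}(b) comes from
\begin{equation}\label{56}
\int_0^1\frac{G(s)}s\,ds=\frac56 .
\end{equation}

\section{Lower Bounds for Small Adjustment Costs.}

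Fix a policy whose loss is at most $L_S+2\gamma C^{2/3}$; the other policies already satisfy the lower bounds. Let $T$ be large and put $s_T=\theta(T)/h$. From (\ref{cost}) and (\ref{ident}),
\begin{equation}\label{apriori}
\begin{gathered}
\E\left[\int_0^TQ(x)\,dt+\int_0^{\theta(T)}\Psi\,d\theta+\Gamma(p(T))\right]\le Kh^2T,\\
\E N(T)+\E s_T\le KT/h .
\end{gathered}
\end{equation}
By (\ref{dyn}),
\begin{equation}\label{dz}
dz=\frac{dt}h-ds+e\,ds,\qquad e=\sum_i\frac{k_i}k\Big(1-\frac{p_i^2}{\bar p_i^2}\Big).
\end{equation}
Here $|e|\le K(\sqrt\Psi+\Psi)$, so (\ref{apriori}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{e}
\E\int_0^{s_T}|e|\,ds\le KT .
\end{equation}
The bound on $\Gamma(p(T))$ shows that the final value of $z$ has an expectation of order at most $\sqrt T$. Integrating (\ref{dz}), we get $\E s_T\ge(1-Kh)T/h$ for large $T$.

We also have
\[
\Psi\ge(1-Kh)\,\frac{kh^2}2\min(z^2,1).
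\]
If $\max_i|y_i|$ exceeds a sufficiently large multiple of $h$, this follows from $\Psi\ge\sum_i k_iy_i^2/6$. Otherwise it follows from Jensen's inequality. Inserting it into (\ref{ident}) gives
\begin{equation}\label{red}
\mathcal C(T)-L_ST\ge(1-Kh)\,D\,\E\left[\int_0^{s_T}\Big(f(z)+\frac32\Big)ds+\chi N(T)\right]-\Gamma(p(0)).
\end{equation}

We now work on the $s$ clock, on which waiting and adjusting are instantaneous. Processes are taken right-continuous, so that their values include all waits and adjustments at the given instant. The variable $s_T$ is a stopping time. After $s_T$ we let sampling go on forever, with no further waits or adjustments. Put
\[
\eta=\ell^{-2},\qquad \rho=\ell\sqrt h .
\]
Waiting while $|w|>\rho$ costs at least $c\ell^2h^2$ per time unit. By (\ref{apriori}),
\begin{equation}\label{wait}
\E\big[\text{time spent waiting with }|w|>\rho\big]\le KT/\ell^2 .
\end{equation}

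\medskip\noindent{\em Proof of the lower bounds in Theorem \ref{sharp}(a) and (b).} Take $\chi=1+\beta/\ell$, with a fixed $\beta>5/6$ if $d=2$ and a fixed $\beta>0$ if $d\ge3$.

We divide the $s$ axis into blocks, starting at $s_0=0$. Given $s_j$, define
\[
W^j(u)=w(s_j)+\widetilde W(s_j+u)-\widetilde W(s_j),\qquad
S_j=\inf\{u\ge\eta:|W^j(u)|\le2\rho\}.
\]
Let $\sigma_j$ be the first $u>0$ for which an adjustment occurs at $s_j+u$. The block has length $u_j=\min(S_j,\sigma_j,4)$, and $s_{j+1}=s_j+u_j$. Put
\[
\zeta_j=z(s_j+\eta)+\eta,\qquad
Y_j=F(\zeta_j,u_j)+\chi\ind\{\sigma_j\le\min(S_j,4)\}.
\]
Proposition \ref{block} in the appendix shows that, for small $C$, the conditional expectation of $Y_j$ at the start of the block is nonnegative.

Let $J$ be the number of blocks that start before $s_T$. By Proposition \ref{hit}(a), the event $S_j>4$ has conditional probability at least $1/2$. On that event the block has length 4 or ends with an adjustment. Hence
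\[
\E J\le2\,\E\big[N(T)+s_T/4+1\big]\le KT/h .
\]
The $Y_j$ are bounded and the event $\{j<J\}$ is known at $s_j$. Therefore $\E\sum_{j<J}Y_j\ge0$.

It remains to compare the $Y_j$ with the actual costs. Call a block {\em irregular} if $|w(s_j+u)-W^j(u)|>\rho$ for some $u<\min(u_j,s_T-s_j)$. Within a block, this difference is a martingale with components $\int(y_i/\bar p_i)\,d\widetilde W_i$. By Doob's inequality and (\ref{apriori}), the expected number of irregular blocks is at most
\begin{equation}\label{irr}
K\rho^{-2}\,\E\int_0^{s_T}\Psi\,ds\le KT/\ell^2 .
\end{equation}

Consider a regular block that ends by $s_T$. For $\eta<u<u_j$ we have $|w(s_j+u)|>\rho$. By (\ref{dz}), for these $u$,
\[
|z(s_j+u)-(\zeta_j-u)|\le\epsilon_j ,
\]
where $\epsilon_j$ is the integral of $|e|$ over the block plus $1/h$ times the waiting time with $|w|>\rho$ inside the block. The integral of $f(z)$ over the block is therefore at least $F(\zeta_j,u_j)-K(\eta+\epsilon_j)$. By (\ref{e}) and (\ref{wait}), the $\epsilon_j$ have an expected sum of at most $KT/(h\ell^2)$. Each irregular block, and the last block, causes an error of at most $K$. Adding up,
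\[
\E\left[\int_0^{s_T}f(z)\,ds+\chi N(T)\right]\ge\E\sum_{j<J}Y_j-\frac{KT}{h\ell^2}\ge-\frac{KT}{h\ell^2}.
\]
Together with (\ref{red}), (\ref{lambda}) and the lower bound on $\E s_T$, this shows that the loss is at least $L_S+\lambda(1-K\ell^{-2})$. Now use (\ref{beta}), and let $\beta$ decrease to $5/6$ for $d=2$ and to $0$ for $d\ge3$.\done

\noindent{\em Proof of the lower bound in Theorem \ref{sharp}(c).} Take $\chi=1$ and the blocks $[j,j+1]$, with $W^j$ defined as before. Whatever its starting point, $W^j$ stays outside $[-2\rho,2\rho]$ during $[1/2,1]$ with probability at least $c$. So the expected number of blocks with this property that end by $s_T$ is at least $cT/h$.

Suppose that such a block is regular and has no adjustment in $(j,j+1]$. On its second half, $z$ is within $\epsilon_j$ of a function with slope $-1$. The integral of $f(z)+3/2=6\min(z^2,1)$ over the block is then at least $c-K\epsilon_j$. A block with an adjustment contributes at least 1 to $N(T)$. The irregular blocks without an adjustment are counted by (\ref{irr}). Hence the expectation in (\ref{red}) is at least $cT/h$, and the loss is at least $L_S+ch^2$.\done

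\section{A Sequential Policy for One or Two Responses.}

For $d\ge3$, the batch policy completes the proof of Theorem \ref{sharp}(a). For $d\le2$ we improve on it by stopping a batch when the estimate comes back to the current setting.

Fix $\alpha\in(0,1)$, and in this section put $\rho=\sqrt h/\ell$. A cycle starts with $|w|\le\rho$ and $p_1=\bar p_1+h/2$, and proceeds as follows.
\begin{enumerate}
\item Divide a batch of size $\nu h$ into $\lceil h^{-2}\rceil$ equal samples, and take them one after another. Let $u$ be the fraction of the batch used so far.
\item If $|w|\le\rho$ after a sample with $\alpha\le u<1$, stop sampling and do not adjust. Denote this $u$ by $S$.
\item If this never happens, complete the batch and reset. In this case put $S=1$.
\item Wait until $p_1$ is back at $\bar p_1+h/2$.
\end{enumerate}

\noindent{\em Proof of the upper bounds in Theorem \ref{sharp}(b) and (c).} Write $p_i=\bar p_i+h(1/2+\xi_i)$ at the start of a cycle, so that $\xi_1=0$. By running the batch policy for a finite time, we can arrange that $\xi=O(h)$ in the first cycle.

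As long as $\xi$ is bounded, sampling the amount $\theta=hS$ lowers $p_i$ by
\[
\frac{\theta p_i^2}{\bar p_i^2+\theta p_i}=hS\Big[1+\frac{h(2\xi_i+1-S)}{\bar p_i}+O(h^2)\Big].
\]
The waiting time is this quantity for $i=1$. The next cycle therefore starts with
\begin{equation}\label{xi}
\xi_i^+=\xi_i+hS\Big[-\frac{2\xi_i}{\bar p_i}+(1-S)\Big(\frac1{\bar p_1}-\frac1{\bar p_i}\Big)+O(h)\Big].
\end{equation}
For small $h$ this recursion leaves a fixed bounded interval invariant. Thus $y_i=O(h)$ at all times.

\smallskip
{\em The distribution of $S$.} By (\ref{dyn}), $w$ differs during a batch from a standard Wiener process by a martingale of variance $O(h^2)$. The mesh of the samples on the $s$ clock is at most $h^2$. Except with probability $O(h\ell^2)$, the martingale and the oscillations of the Wiener process over single samples are therefore all below $\rho/4$. The following estimates are conditional on the start of the cycle and uniform in the starting state.

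Let $d=2$. Proposition \ref{hit}(a) gives $\Prob(S<1)\le K/\ell$. Fix $\alpha<a<a'<1$ and a small $\delta>0$. Outside the exceptional event, we have $a-\delta\le S\le a'+\delta$ if the Wiener process visits the disc of radius $\rho/2$ during $[a,a']$ and avoids the disc of radius $2\rho$ during $[\alpha,a-\delta]$. By Proposition \ref{hit}(b), the visit has probability at least $(1-o(1))\ell^{-1}\log(a'/a)$. By Proposition \ref{hit}(a) and the Markov property at $a-\delta$, visits in both time intervals have probability $O(\ell^{-2})$. Apply this to finitely many disjoint short intervals that nearly fill $(\alpha,1)$. It follows that
\begin{equation}\label{gain}
\E[G(S);\,S<1]\ge\frac1\ell\left(\int_\alpha^1\frac{G(s)}s\,ds-o(1)\right).
\end{equation}

For $d=1$ take $\alpha=1/2$. The Wiener process has a zero in $[1/2,3/4]$ with probability bounded away from 0, and $G\ge1/2$ on $[1/2,1]$. So $\E[G(S);\,S<1]\ge c_1$ for a constant $c_1\in(0,1)$.

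\smallskip
{\em The size of $\xi$.} For $d=1$ we have $\xi=0$. For $d=2$, (\ref{xi}) and $S\ge\alpha$ give
\[
|\xi^+|^2\le(1-ch)|\xi|^2+Kh|\xi|\ind\{S<1\}+Kh^2 .
\]
Taking expectations yields $\E|\xi^+|^2\le(1-ch/2)\E|\xi|^2+Kh\ell^{-2}$. Hence $\E|\xi|^2\le K\ell^{-2}$ in every cycle.

\smallskip
{\em The cost of a cycle.} A cycle lasts for the time $hS(1+O(h))$. It contributes $O(h^3\ell^{-2})$ to the integral of $Q$ in (\ref{ident}). To the integral of $\Psi$ it contributes
\[
6D\sum_i\frac{k_i}k\int_0^S\Big(\frac12+\xi_i-u\Big)^2du+O(h^4).
\]
The term linear in $\xi$ vanishes when $S=1$. Add the adjustment cost, subtract $\lambda$ times the duration, and divide by $D$. The result is
\begin{equation}\label{cycle}
(\chi-1)\ind\{S=1\}-G(S)\ind\{S<1\}+O\big(|\xi|\ind\{S<1\}+|\xi|^2+\ell^{-2}\big).
\end{equation}
The remainder has an expected absolute value of $O(\ell^{-2})$.

For $d=2$, take $\chi=1+\beta/\ell$ with $0<\beta<5/6$, and choose $\alpha$ so small that the integral in (\ref{gain}) exceeds $\beta$. This is possible by (\ref{56}). For $d=1$, take $\chi=1+c_1$. In both cases the sum of the first two terms of (\ref{cycle}) has a nonpositive conditional expectation. At most $KT/h$ cycles start before a large time $T$, and $\Gamma$ stays bounded. So (\ref{ident}) shows that the loss is at most $L_S+\lambda(1+K\ell^{-2})$. Formula (\ref{lambda}) now gives (c), and (\ref{beta}) with $\beta$ increasing to $5/6$ gives (b).\done

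\section{Small Sampling Costs.}

In this section $C=1$, so that $L_A=2m$, and $\kappa$ is small. We write $X^-$ and $X^+$ for the true deviation just before and just after an adjustment. Equation (\ref{ric}) is equivalent to
\begin{equation}\label{lap}
\tfrac12\nabla^2(1-q)^2=Q-2m ,
\end{equation}
where $\nabla^2$ is the Laplacian. This is the identity behind (\ref{LA}). It is the continuous time counterpart of the fourth moment martingales used by Del Castillo and G\"ob (2019).

\begin{stmt}{Proposition}\label{low}
For small $\kappa$, every policy has a loss of at least $2m+c\kappa^{1/2}$. Every policy that follows a timetable has a loss of at least $2m+c\kappa^{1/3}$.
\end{stmt}

\noindent{\em Proof.} We may assume that the loss is finite. The function $V=1-(1-q)_+^2$ has a bounded Lipschitz gradient, and $\min(q,1)\le V\le1$. By It\^o's formula and (\ref{lap}),
\begin{align*}
\mathcal C(T)-2mT\;\ge\;&\E\int_0^T(Q(X)-2m)\ind\{q(X)\ge1\}\,dt+\kappa\,\E n(T)\\
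&+\E\sum\big[1-V(X^-)+V(X^+)\big]-1 ,
\end{align*}
where the sum runs over the adjustments up to time $T$. On $\{q\ge1\}$ we have $Q(x)-2m\ge4|Mx|^2\ge c$. Given the data, the first component of $X^+$ is normal with variance $p_1$, so $V(X^+)$ has conditional expectation at least $c\min(p_1,1)$. Consequently $\mathcal C(T)-2mT+1$ is at least the expected total of the following nonnegative {\em charges}:
\begin{itemize}
\item $c$ per time unit spent in $\{q(X)\ge1\}$;
\item $\kappa$ per unit of sample size;
\item $(1-q(X^-))_+^2+\frac12\min(q(X^+),1)+c\min(p_1,1)$ for each adjustment.
\end{itemize}

We need two observations. First, if the total sample size in $[t_0,t]$ is $n$, then
\begin{equation}\label{prec}
\frac1{p_1(t)}\le\frac1{t-t_0}+\frac n{r_1}.
\end{equation}
Indeed, the excess of $1/p_1$ over its value without these samples grows at a sample by its size divided by $r_1$, and does not grow while waiting.

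Second, every unit time interval has a {\em forcing event} of probability $c$, on which either an adjustment occurs in the interval or a charge of at least $c$ is incurred. It is the event that $Z$ stays within distance 1 of its initial value during the first third of the interval, and at a distance greater than $1+\operatorname{diam}\{q<1\}$ during the last third. Without an adjustment, $X$ then spends one of these thirds entirely in $\{q\ge1\}$.

Let $n_j$ be the sample size in $[2j,2j+2)$. If an adjustment occurs in the second half of this interval, then by (\ref{prec}) the charges in the interval are at least
\[
\kappa n_j+\frac c{1+n_j/r_1}\ge c\sqrt\kappa .
\]
So the charges are at least $c\sqrt\kappa$ on the forcing event of the second half. This proves the first assertion.

\smallskip
Now let the policy follow a timetable. We may assume that its loss is at most $2m+\kappa^{1/3}$, so that $\limsup n(T)/T\le\kappa^{-2/3}$. Put $h=\delta\kappa^{1/3}$, with $\delta>0$ to be chosen. Call a time $t$ {\em good} if the sample size in $[t-h,t+h]$ is at most $1/h$. The good times are nonrandom. By Markov's inequality, the other times have upper density at most $2\delta^2$. If $t$ is good, then by (\ref{prec}) every adjustment in $[t,t+h]$ is charged at least $ch$.

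Call an integer $j$ {\em central} if $q(X_{j-})\le1/2$. By the {\em free path} from a given time we mean the path that $X$ would follow with no further adjustments. Consider the first adjustment in $[j-1,j)$, if there is one. Either it is charged at least $1/8$, or $q(X^+)\le1/4$. In the latter case, the free path stays in $\{q\le1/2\}$ for one time unit with conditional probability at least $c$. Then either $j$ is central or the next adjustment occurs before $j$ and is charged at least $1/4$. Together with the forcing event, this gives
\[
\Prob(j\text{ is central})+K\,\E\big[\text{charges in }[j-1,j)\big]\ge c .
\]
For small $\kappa$, the long-run average of $\Prob(j\text{ is central})$ is therefore at least a constant $c_0>0$ that does not depend on $\delta$.

For a central $j$, let $\tau$ be the first time at which the free path from $X_{j-}$ reaches $\{q=1-\sqrt h\}$. The conditional probability of $\tau\le j+1$ is at least $c$. The conditional density of $\tau$ is at most $K$. To see this, note that its distribution function, extended by zero to earlier times, solves the heat equation in time and starting point on $\{q<3/4\}$, so that the interior derivative estimate applies. These constants do not depend on $\delta$. We can thus fix $\delta$ so small that, for all $j$ outside a nonrandom set of upper density at most $c_0/2$, the time $\tau$ is good and at most $j+1$ with conditional probability at least $c$.

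With a further conditional probability of at least $c$, the free path spends half of $[\tau,\tau+h]$ in $\{q\ge1\}$. On these events there are three possibilities. If the first adjustment from time $j$ on occurs before $\tau$, it is charged $(1-q(X^-))^2\ge h$. If it occurs in $[\tau,\tau+h]$, it is charged at least $ch$, because $\tau$ is good. Otherwise the time spent in $\{q\ge1\}$ is charged at least $ch$. In each case the charge falls in $[j,j+2]$. Summing over $j$ shows that the loss is at least $2m+ch$.\done

The matching policy samples more heavily as the estimate approaches the ellipsoid $q=1$. Shortening the intervals near a boundary is familiar from control charts (Reynolds et al., 1988) and from the simulation of exit times (Hoel and Ragunathan, 2022). Here the sample sizes have to grow at the same time.

Put $\varepsilon=\kappa^{1/4}$, and call $g=1-q(x)$ the {\em gap}. For a small constant $\alpha>0$ let
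\[
h(g)=\alpha\,\varepsilon^{1/2}g^{3/2}.
\]
A cycle starts with $x=0$ and $P\le\frac12h(1)I$, which can be arranged initially by one large sample and a reset. It consists of rounds of the following form.
\begin{enumerate}
\item With current gap $g$, wait for the time $h(g)$, and then take a sample of size $2\max_i r_i/h(g)$. Let $g'$ be the new gap.
\item If $g'\le\max(\varepsilon,g/2)$, reset and start a new cycle. Otherwise begin another round.
\end{enumerate}

\begin{stmt}{Proposition}\label{up}
For a suitable $\alpha$ and all small $\kappa$, this policy has a loss of at most $2m+K\kappa^{1/2}$.
\end{stmt}

\noindent{\em Proof.} Consider a round with gap $g\in(\varepsilon,1]$, and write $h=h(g)$. After the round, $P\le\frac12hI$. Before it, $P\le\frac32hI$, because the preceding gap was less than $2g$. The increment of $x$ therefore has a covariance matrix between $\frac12hI$ and $3hI$. For $\Delta=g'-g$ it follows that, conditionally on the past,
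\[
\E\Delta\le-\tfrac12mh,\qquad \E\Delta^2\ge2h|Mx|^2\ge ch(1-g),\qquad \E|\Delta|^j\le Kh^{j/2}\quad(1\le j\le14).
\]
These constants do not depend on $\alpha\le1$.

Let $\Phi(g)=-1/\max(g,\varepsilon/2)$. For every real $\Delta$,
\[
\Phi(g+\Delta)-\Phi(g)\le\frac\Delta{g^2}-\frac{\Delta^2}{g^3}+\frac{14|\Delta|^3}{g^4}.
\]
For $|\Delta|\le g/2$ this follows by expanding $1/(g+\Delta)$. For other $\Delta$ the left-hand side is at most $1/g$ and the right-hand side at least $1/g$. Since $h/g^2\le\alpha$, we can fix $\alpha$ so small that
\[
\E\Phi(g')-\Phi(g)\le-ch/g^3=-c\,\alpha\,\varepsilon^{1/2}g^{-3/2}.
\]
As $-2/\varepsilon\le\Phi\le0$, summing over the rounds of a cycle, from any round on, gives
\begin{equation}\label{sum}
\E\sum g^{-3/2}\le K\varepsilon^{-3/2}.
\end{equation}

The estimate and $P$ are bounded while waiting. Apply It\^o's formula to $(1-q(X))^2$, and use (\ref{lap}) and $1-(1-q)^2\le2q$. This gives
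\begin{equation}\label{ito}
\mathcal C(T)\le2mT+\E\sum\big[(1-q(X^-))^2+2q(X^+)\big]+\kappa\,\E n(T)+O(1),
\end{equation}
where the sum runs over the resets. Given the data, a term of this sum has an expectation of at most $K(g'^2+h)$. We claim that in every round
\begin{equation}\label{term}
\E\big[g'^2+h;\text{ the round ends with a reset}\big]\le K\varepsilon^{7/2}g^{-3/2}.
\end{equation}
If $g\le2\varepsilon$, the left-hand side is at most $K\varepsilon^2$, which suffices. If $g>2\varepsilon$, a reset requires $|\Delta|\ge g/2$. Then $g'^2+h\le K\Delta^{14}/g^{12}$, and the expectation is at most $Kh^7/g^{12}\le K\varepsilon^{7/2}g^{-3/2}$.

The sample taken in the round costs $K\kappa/h$, which is also at most $K\varepsilon^{7/2}g^{-3/2}$. By (\ref{sum}), the expected contribution of a whole cycle to the two middle terms of (\ref{ito}) is at most $K\varepsilon^2=K\kappa^{1/2}$.

It remains to count the cycles. By (\ref{sum}) and (\ref{term}), the final gap of a cycle has a second moment of at most $K\varepsilon^2$. So the final value of $q(x)$ has mean at least $1/2$. In each round, $q(x)$ grows in mean by at most $3mh$. Hence the conditional mean duration of a cycle is at least $1/(6m)$. By (\ref{sum}), the mean remaining duration at time $T$ is bounded uniformly in $T$. The expected number of cycles begun by time $T$ is therefore at most $6mT+O(1)$.\done

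\noindent{\em Proof of Theorem \ref{order}.} Multiply times by $\tau>0$, deviations by $\sqrt\tau$, and sample sizes by $1/\tau$. This maps the problem with parameters $(C,\kappa,p_0)$ to the one with $(\tau^2C,\tau^3\kappa,\tau p_0)$, and multiplies all losses by $\tau$. We may therefore assume $\kappa=1$ in (a) and $C=1$ in (b) and (c). The other cost parameter then ranges over a bounded interval. Recall that $L_A$ is proportional to $C^{1/2}$ and $L_S$ to $\kappa^{1/3}$.

For small values of the remaining parameter, the assertions follow from Theorem \ref{sharp} and Propositions \ref{low} and \ref{up}. The lower bounds extend to the rest of the interval, with a smaller $b$, because the loss of every policy is nondecreasing in $C$ and $\kappa$. The upper bounds extend, with a larger $B$, because of (\ref{batch}).\done

\section{Example and Remarks.}

\noindent{\bf Example.} Consider two responses with $\Sigma=A=I$ and $R=100I$. Let a reading cost $\kappa=0.01$ and an adjustment $C=0.004$. Then $\nu=100$, $\bar p_1=\bar p_2=1$, $L_S=3$, $k=6$ and $m=1/\sqrt2$. Sampling at a constant rate with the optimal dead area adds $L_A\approx0.089$ to $L_S$. The batch policy takes 20 readings every $0.2$ time units and adjusts each time. It uses the same number of readings and adds at most $\gamma C^{2/3}=0.030$.

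\medskip
We have not identified the asymptotic constant for one response in Theorem \ref{sharp}(c), nor the constant in Theorem \ref{order}(b), nor an exactly optimal policy at given costs. The lower bounds remain valid if sample sizes must be integers. The upper bounds are proved for divisible, instantaneous samples with no set-up charge.

\subsection*{References.}
{\setlength{\parindent}{0pt}\setlength{\parskip}{7pt}

Alvarez, F., Lippi, F., and Paciello, L. (2011). ``Optimal Price Setting with Observation and Menu Costs'', {\em Quarterly Journal of Economics}, 126, pp.\ 1909--1960.

Anderson, R.F., and Friedman, A. (1978). ``Optimal Inspections in a Stochastic Control Problem with Costly Observations, II'', {\em Mathematics of Operations Research}, 3, pp.\ 67--81.

Atkinson, C., and Wilmott, P. (1995). ``Portfolio Management with Transaction Costs: An Asymptotic Analysis of the Morton and Pliska Model'', {\em Mathematical Finance}, 5, pp.\ 357--367.

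Box, G.E.P., and Jenkins, G.M. (1963). ``Further Contributions to Adaptive Quality Control: Simultaneous Estimation of Dynamics: Nonzero Costs'', {\em Bulletin of the International Statistical Institute}, 34, pp.\ 943--974.

Box, G.E.P., and Kramer, T. (1992). ``Statistical Process Monitoring and Feedback Adjustment: A Discussion'', {\em Technometrics}, 34, pp.\ 251--267.

Box, G.E.P., and Luce\~no, A. (1997). {\em Statistical Control by Monitoring and Feedback Adjustment}. Wiley, New York.

Dalang, R.C., and Shiryaev, A.N. (2015). ``A Quickest Detection Problem with an Observation Cost'', {\em Annals of Applied Probability}, 25, pp.\ 1475--1512.

Del Castillo, E., and G\"ob, R. (2019). ``A Bivariate Dead Band Process Adjustment Policy'', arXiv:1912.08337.

Govind, N., Del Castillo, E., Runger, G., and Janakiram, M. (2018). ``Multivariate Bounded Adjustment Schemes'', {\em Quality Technology and Quantitative Management}, 15, pp.\ 253--273.

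Henningsson, T. (2012). {\em Stochastic Event-Based Control and Estimation}. Ph.D.\ thesis, Lund University.

Hoel, H., and Ragunathan, S. (2022). ``Higher-Order Adaptive Methods for Exit Times of It\^o Diffusions'', arXiv:2208.11288.

Meier, L., Peschon, J., and Dressler, R.M. (1967). ``Optimal Control of Measurement Subsystems'', {\em IEEE Transactions on Automatic Control}, 12, pp.\ 528--536.

Reis, R. (2006). ``Inattentive Producers'', {\em Review of Economic Studies}, 73, pp.\ 793--821.

Reynolds, M.R., Amin, R.W., Arnold, J.C., and Nachlas, J.A. (1988). ``$\bar X$ Charts with Variable Sampling Intervals'', {\em Technometrics}, 30, pp.\ 181--192.

Runger, G., Lian, Z., and Del Castillo, E. (2010). ``Optimal Multivariate Bounded Adjustment'', {\em IIE Transactions}, 42, pp.\ 746--752.

Spitzer, F. (1958). ``Some Theorems Concerning 2-Dimensional Brownian Motion'', {\em Transactions of the American Mathematical Society}, 87, pp.\ 187--197.

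Srivastava, M.S., and Wu, Y. (1991). ``A Second Order Approximation to Taguchi's Online Control Procedure'', {\em Communications in Statistics, Theory and Methods}, 20, pp.\ 2149--2168.

Thelander Andr\'en, M., Bernhardsson, B., Cervin, A., and Soltesz, K. (2017). ``On Event-Based Sampling for LQG-Optimal Control'', arXiv:1703.10489.\par}

\appendix

\section{Visits of a Wiener Process to a Small Ball.}

The following estimates are classical; for the planar case see Spitzer (1958). We include a proof to record the uniformity that we need.

\begin{stmt}{Proposition}\label{hit}
Let $W$ be a standard Wiener process in $\mathbb R^d$, $d\ge2$. Let $\ell\to\infty$, let $\eta=\ell^{-2}$, and let $\rho>0$ satisfy $\log(1/\rho^2)\sim\ell$. Denote by $H[a,a']$ the event that $|W(u)|\le\rho$ for some $u\in[a,a']$.
\begin{description}
\item[(a)] Uniformly in $W(0)$ and in $\ell^{-8}\le a<a'\le4$,
\[
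\Prob(H[a,a'])\le\frac{1+o(1)}\ell\log\frac{a'+\eta}a\quad\text{if }d=2,
\]
and $\Prob(H[a,a'])=o(1/\ell)$ if $d\ge3$.
\item[(b)] If $d=2$, if $0<a<a'\le4$ are fixed, and if $W(0)\to0$, then
\[
\Prob(H[a,a'])\ge\frac{1-o(1)}\ell\log\frac{a'}a .
\]
\item[(c)] $\Prob(H[0,4])\to0$ uniformly over $|W(0)|\ge\ell^{-3}$.
\end{description}
\end{stmt}

\noindent{\em Proof.} Let $\mathcal T[a,a']$ be the time spent in the ball during $[a,a']$. Suppose that $d=2$. The density of $W(u)$ is at most $1/(2\pi u)$, so
\[
\E\,\mathcal T[a,a']\le\tfrac12\rho^2\log(a'/a).
\]
Under the conditions of (b), the two sides are asymptotically equal. Uniformly over starting points in the ball,
\begin{align*}
\E\,\mathcal T[0,\eta]&\ge\frac{\rho^2}2\int_0^\eta e^{-2\rho^2/u}\,\frac{du}u\sim\frac{\rho^2\ell}2,\\
\E\,\mathcal T[0,4]&\le\rho^2+\frac{\rho^2}2\log\frac4{\rho^2}\sim\frac{\rho^2\ell}2 .
\end{align*}
Apply the strong Markov property at the first visit from time $a$ on. For $\mathcal T[a,a'+\eta]$ it gives (a), and for $\mathcal T[a,a']$ it gives (b).

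If $d\ge3$, then $\E\,\mathcal T[a,a'+\eta]\le K\rho^d\ell^{4d}$, while $\E\,\mathcal T[0,\eta]\ge c\rho^2$ for starting points in the ball. The probability in (a) is thus at most $K\rho^{d-2}\ell^{4d}=o(1/\ell)$.

For (c), the probability of moving a distance $\ell^{-3}/2$ before time $\ell^{-8}$ tends to zero. The remaining time is covered by (a).\done

\section{The Inequality for One Block.}

\begin{stmt}{Proposition}\label{block}
Let $W$, $\ell$, $\eta$ and $\rho$ be as in Proposition \ref{hit}, where $W$ is a Wiener process with respect to a filtration $(\mathcal F_u)$. Fix $\beta>5/6$ if $d=2$, and $\beta>0$ if $d\ge3$. Put $S=\inf\{u\ge\eta:|W(u)|\le2\rho\}$. For an $\mathcal F_\eta$-measurable real variable $\zeta$ and a stopping time $\sigma$, let
\[
Y=F\big(\zeta,\min(S,\sigma,4)\big)+(1+\beta/\ell)\,\ind\{\sigma\le\min(S,4)\}.
\]
Then $\E Y\ge0$ for all large $\ell$, uniformly in $W(0)$, $\zeta$ and $\sigma$.
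\end{stmt}

\noindent{\em Proof.} The function $f$ is negative exactly on $(-1/2,1/2)$, where its integral is $-1$, and it equals $9/2$ outside $(-1,1)$. For $0\le s\le4$ it follows that
\begin{itemize}
\item $F(\zeta,s)\ge-1$, with equality only at $(\zeta,s)=(1/2,1)$;
\item $F(\zeta,4)\ge8$;
\item $F(\zeta,s)\ge0$ if $|\zeta|\ge5$.
\end{itemize}
Fix $\alpha\in(0,1/2)$. By compactness there is a $\delta\in(0,1)$ such that $F(\zeta,s)\ge-1+\delta$ whenever $|\zeta-1/2|\ge\alpha$ or $1+\alpha\le s\le4$. Define the disjoint events
\begin{align*}
B_1&=\{|\zeta-1/2|>\alpha\}\in\mathcal F_\eta,\\
B_2&=\{|\zeta-1/2|\le\alpha,\ \min(S,\sigma)>1+\alpha\}\in\mathcal F_{1+\alpha}.
\end{align*}

On $\{S>4\}$ we have $Y\ge\beta/\ell$, and even $Y\ge\beta/\ell+\delta$ if $B_1$ or $B_2$ occurs. On $\{S\le4\}$ we always have $Y\ge-1$. If $S\le4$ and neither $B_1$ nor $B_2$ occurs, there are two cases. If $\sigma\le S$, then $Y\ge0$. Otherwise $S\le1+\alpha$, and $Y=F(\zeta,S)\ge-G_\alpha(S)$, where $G_\alpha(s)=G(s)+12\alpha s$. Altogether,
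\begin{equation}\label{Y}
Y\ge\frac\beta\ell\ind\{S>4\}-G_\alpha(S)\ind\{S\le1+\alpha\}+\sum_{i=1}^2\ind_{B_i}\big(\delta-2\cdot\ind\{S\le4\}\big).
\end{equation}

By Proposition \ref{hit}(a), $\Prob(S>4)\to1$. So the first term of (\ref{Y}) has expectation $(\beta-o(1))/\ell$.

For the last term, put $t_1=\eta$ and $t_2=1+\alpha$. The event $B_i$ is known at time $t_i$ and implies $S\ge t_i$. If also $|W(t_i)|\ge\ell^{-3}$, then by Proposition \ref{hit}(c) the conditional probability of $S\le4$ is less than $\delta/2$ for large $\ell$. Moreover,
\[
\Prob\big(|W(t_i)|<\ell^{-3}\big)\le\frac{\ell^{-6}}{2\eta}\le\ell^{-4}.
\]
The last term of (\ref{Y}) therefore has expectation at least $-4\ell^{-4}$.

If $d\ge3$, the middle term has expectation $o(1/\ell)$ by Proposition \ref{hit}(a), and the proof is complete. Let $d=2$, and fix a small $a>0$. Cover $[\eta,a]$ by dyadic intervals. Since $G_\alpha(s)\le Ks$, Proposition \ref{hit}(a) gives $\E[G_\alpha(S);\,S\le a]\le Ka/\ell$. Apply the same proposition to the intervals of a fine partition of $[a,1+\alpha]$, and then let $a$ and the mesh tend to zero. By (\ref{56}),
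\[
\E[G_\alpha(S);\,S\le1+\alpha]\le\frac1\ell\left(\int_0^{1+\alpha}\frac{G_\alpha(s)}s\,ds+o(1)\right)\le\frac{5/6+K\alpha+o(1)}\ell .
\]
Choosing $\alpha$ with $5/6+K\alpha<\beta$ completes the proof.\done

\end{document}
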